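# ADMISSIBILITY AND INADMISSIBILITY OF STEPWISE AND LASSO SELECTION OF A NORMAL LINEAR REGRESSION MODEL WITH KNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

Consider normal linear regression with known variance and linearly independent regressors of unit length. A subset of the regressors is chosen and fitted by least squares, and the loss is the squared error of the fit plus a fixed positive cost per regressor. Stone (1981) proved that exhaustive minimization of the empirical loss is admissible among selection rules. Here the same question is settled for the usual substitutes for exhaustive search, for every such design and every fixed positive tuning constant. Forward selection, backward elimination and Efroymson's stepwise rule are admissible if and only if the regressors are orthogonal. Selection by the lasso is admissible if and only if at most one pair of regressors is nonorthogonal. In the remaining cases a possibly randomized selection rule, using the same least squares fits, has strictly smaller risk at every parameter value.

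*Key words and phrases.* Admissibility, stepwise regression, lasso, complexity cost, limits of Bayes rules.

## 1. General discussion and statement of results

Let $x_1,\dots,x_p$ be unit vectors in $\mathbb R^n$ and let $X$ be the matrix having them as columns. Except in Theorem 2(i), they are assumed to be linearly independent. Let $Y\sim N(X\beta,\sigma^2I)$, where $\beta\in\mathbb R^p$ is unknown and $\sigma>0$ is known. For $S\subset\{1,\dots,p\}$ let $V_S$ be the span of $\{x_j:j\in S\}$ and let $P_S$ be the orthogonal projection onto $V_S$.

A *selection rule* chooses a subset $S$ on the basis of $Y$, with randomization allowed. The mean is then estimated by $P_SY$, and the loss is

$$|P_SY-X\beta|^2+C_S. \tag{1.1}$$

Apart from a factor $n$, this is the loss of Stone (1981) for all subsets regression, with error measured at the design points. The costs are called *increasing* if $C_S<C_T$ whenever $S\subsetneq T$, and *proportional* if $C_S=c|S|$ for some $c>0$. Admissibility will always refer to the class of all selection rules, so a competitor may change the subset but not the method of fitting it. A rule is *strictly dominated* if another rule has strictly smaller risk at every $\beta$.

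Stone proved that the rule minimizing $|Y-P_SY|^2+C_S$ is admissible. That rule involves a search over $2^p$ subsets, and in practice it is often replaced by one of the following. Fix $t>0$, and for $j\notin S$ set $\tau_{j|S}=|P_{S\cup\{j\}}Y-P_SY|$.

EXAMPLE 1. (Forward selection and stepwise regression). Start from $S=\emptyset$. Add the index $j$ maximizing $\tau_{j|S}$ if this maximum exceeds $t$, and repeat; otherwise stop. The stepwise rule of Efroymson (1960) has a second constant $t'\le t$. After each addition it also deletes, weakest first, indices $j\in S$ with $\tau_{j|S\setminus\{j\}}\le t'$.

EXAMPLE 2. (Backward elimination). Start from $S=\{1,\dots,p\}$. Delete the index $j$ minimizing $\tau_{j|S\setminus\{j\}}$ if this minimum is at most $t$, and repeat; otherwise stop.

EXAMPLE 3. (Lasso selection). Select the support of the vector $b$ minimizing $\frac12|Y-Xb|^2+t\sum_j|b_j|$ (Tibshirani (1996)).

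With proportional costs and $t^2=c$, forward selection and backward elimination are greedy descent algorithms for Stone's criterion. No relation between $t$ and the costs is assumed below.

These rules have been studied extensively. Hocking (1976) reviews the early work. Huo and Ni (2007) give conditions under which stepwise algorithms find the optimal subset, Belloni and Chernozhukov (2013) obtain rates for least squares after the lasso, and Hastie, Tibshirani and Tibshirani (2017) compare the methods by simulation.

The decision theoretic literature appears to leave their admissibility under (1.1) open. The closest result, besides Stone's, is that of Kempthorne (1984): if all costs are equal, then *every* selection rule is admissible. Sclove, Morris and Radhakrishnan (1972), Meeden and Arnold (1979) and Kempthorne (1987) study the different problem in which the estimate itself may be altered. Inadmissibility of certain stepwise tests, under testing losses, is proved by Marden and Perlman (1990) and Cohen and Sackrowitz (2005).

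The main result of this paper classifies the three examples for every design of full column rank. Let $q$ be the number of pairs $i<j$ with $x_i\cdot x_j\neq0$.

THEOREM 1. *Let $\sigma$ be known, let the columns of $X$ be linearly independent unit vectors, let the costs be proportional and let $t>0$ be fixed.*

(i) *Each of forward selection, stepwise regression and backward elimination is admissible if and only if $q=0$.*

(ii) *Lasso selection is admissible if and only if $q\le1$.*

*In the inadmissible cases the rule is strictly dominated, and this remains true for arbitrary increasing costs.*

Thus an arbitrarily small correlation and an arbitrarily small cost make greedy search inadmissible, and no choice of threshold repairs it. Part (ii) contains an effect of Stein's type. Lasso selection from two correlated regressors is admissible, but using it in each of two independent problems of this kind is inadmissible for the total loss.

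The inadmissibility of the lasso comes from a general criterion, Theorem 3 of Section 2. Two further consequences of that criterion and its proof are as follows.

THEOREM 2. *Let $\sigma$ be known, let the costs be proportional and let $t>0$ be fixed.*

(i) *If $p>n\ge3$, lasso selection is strictly dominated for almost every choice of the unit vectors $x_1,\dots,x_p$.*

(ii) *If the columns are linearly independent and $q\ge2$, the rule retaining those variables whose absolute $z$-statistic in the full model exceeds $t/\sigma$ is strictly dominated.*

The proofs start from two classical ideas. An admissible rule is nearly Bayes for a sequence of priors (Stein (1955)), and in normal problems finite limits of posterior means are analytic (Sacks (1963), Brown (1971)). The boundaries of the rules above are incompatible with an analytic posterior mean when $q\ge1$.

This alone does not prove inadmissibility, because the priors may escape to infinity. The lasso with $q=1$ shows that such an escape can make a rule admissible. The main work is to decide when it is possible. Lemma 2 shows that, at a point where the rule is not nearly Bayes, the log Laplace transform attached to the prior is bounded in terms of the *logarithm* of its own nearby maximum. Convexity then turns this into a bound that does not depend on the prior.

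The dominating rules are obtained by compactness, and the size of the improvement is not estimated. Nothing is claimed about rules in which $\sigma$ is estimated or $t$ is chosen from the data.

Section 2 gives a canonical form and Section 3 the general tools. The inadmissibility assertions are proved in Sections 4 and 5, and the admissibility assertions in Section 6.

## 2. Canonical form

Let $Z\sim N(\theta,I)$ in $\mathbb R^d$, and let $N$ denote the standard normal density. Let $\{V_k\}$ be a finite family of subspaces, with orthogonal projections $P_k$ and real costs $C_k$. The family includes a full model, indexed by $*$, with $V_*=\mathbb R^d$. Set

$$\ell_k(z,\theta)=|P_kz|^2-2\theta\cdot P_kz+C_k,$$

which is the loss minus $|\theta|^2$. A rule is a measurable probability vector $\phi=(\phi_k(z))$, and its risk is written $R(\theta,\phi)$.

The regression problem takes this form on rescaling so that $\sigma=1$ and letting $Z$ be the projection of $Y$ onto the column space of $X$. The loss and the rules in Theorems 1 and 2 depend on $Y$ only through $Z$. By sufficiency, any rule based on $Y$ has the same risk as a randomized rule based on $Z$.

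A nonrandomized rule $\hat k$ is *polyhedral* if $\mathbb R^d$ is covered by finitely many closed convex polyhedra with nonempty interiors, called cells, such that $\hat k$ is constant on the interior of each. A model $k$ is *active* at $z$ if $z$ lies in a cell on whose interior $\hat k=k$. In particular, this holds if $z$ is in the closure of an open set on which $\hat k=k$.

A vector $v\neq0$ is a *conflict direction* if there are a point $z_0$ and a set $\mathcal A$ of models such that:

(a) every $k\in\mathcal A$ has $v\in V_k$ and is active at $z_0+sv$ for all $s\ge0$;

(b) no $\theta$ makes the numbers $\ell_k(z_0,\theta)$, $k\in\mathcal A$, all equal.

THEOREM 3. *In the canonical problem, a polyhedral rule is strictly dominated if every vector of $\mathbb R^d$ is a nonnegative combination of its conflict directions.*

A reduction to two variables will be used repeatedly. Let $S$ omit two indices, labelled 1 and 2, and suppose the columns indexed by $S\cup\{1,2\}$ are linearly independent. Let $u_1,u_2$ be the normalized projections of $x_1,x_2$ onto $V_S^\perp$, and set $\rho=u_1\cdot u_2\in(-1,1)$. If $y$ is the projection of $z$ onto the plane spanned by $u_1,u_2$, then

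$$P_{S\cup T}z=P_Sz+P'_Ty,\qquad T\subset\{1,2\}, \tag{2.1}$$

where $P_T'$ projects onto the span of $\{u_i:i\in T\}$. For a design of full column rank set $\Omega=(X^{\mathsf T}X)^{-1}$. If $S=\{3,\dots,p\}$, then

$$\rho=-\Omega_{12}/(\Omega_{11}\Omega_{22})^{1/2}. \tag{2.2}$$

## 3. Preparatory lemmas and proof of Theorem 3

Fix a polyhedral rule $\hat k$. For a finitely supported probability measure $\nu$ on $\mathbb R^d$ set

$$m(z)=\int e^{\theta\cdot z}\,\nu(d\theta),\qquad \psi=\log m,\qquad f_k(z)=\ell_k(z,\nabla\psi(z)).$$

Here $\nabla\psi$ is the posterior mean for the prior proportional to $e^{|\theta|^2/2}\nu(d\theta)$. The function $\psi$ is convex, vanishes at the origin and grows at most linearly. On a compact set symmetric about the origin, therefore, $\min\psi\ge-\max\psi$. For a closed set $D$ put

$$\Gamma_D(\nu)=\int_D\{f_{\hat k(z)}(z)-\min_lf_l(z)\}\,m(z)N(z)\,dz .$$

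The letters $K,K',\kappa$ denote positive constants which may change from line to line and never depend on $\nu$.

LEMMA 1. *If $\epsilon=\inf_\nu\Gamma_D(\nu)>0$, there is a rule $\phi$ which agrees with $\hat k$ off $D$ and satisfies*

$$R(\theta,\phi)\le R(\theta,\hat k)-\epsilon e^{-|\theta|^2/2}\qquad\text{for all }\theta.$$

PROOF. The rules agreeing with $\hat k$ off $D$ form a convex, weak\* compact set. On this set

$$G(\theta,\phi)=e^{|\theta|^2/2}\{R(\theta,\hat k)-R(\theta,\phi)\}=\int_D\sum_l\phi_l\,(\ell_{\hat k}-\ell_l)\,e^{\theta\cdot z}N\,dz$$

is affine and continuous in $\phi$. Moreover $\max_\phi\int G\,d\nu=\Gamma_D(\nu)\ge\epsilon$. By the minimax theorem, for each finite set of values of $\theta$ some $\phi$ has $G\ge\epsilon$ on that set. By compactness one $\phi$ serves for all $\theta$. ∎

LEMMA 2. *Given $0<\delta\le1$, there is a $K$ with the following property. Suppose that $0<r\le1\le\Psi$, that the ball $B(z,2r)$ lies in $D$, and that $|\psi|\le\Psi$ on this ball. Then either*

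$$f_k(z)\le\min_lf_l(z)+\delta\quad\text{for every $k$ active at $z$,} \tag{3.1}$$

*or*

$$\psi(z)\le\log\Gamma_D(\nu)+K\{1+|z|^2+\log(\Psi/r)\}. \tag{3.2}$$

PROOF. For $y\in B(z,r)$ let $\nu_y(d\theta)=e^{\theta\cdot y}\nu(d\theta)/m(y)$. For any unit vector $u$,

$$\int e^{r|u\cdot\theta|}\,d\nu_y\le\frac{m(y+ru)+m(y-ru)}{m(y)}\le2e^{2\Psi}.$$

Hence $\nu_y(r|u\cdot\theta|>2\Psi+s)\le2e^{-s}$, and so $\int|\theta|^2d\nu_y\le K(\Psi/r)^2$. The gradient and Hessian of $\psi$ at $y$ are the mean and covariance of $\nu_y$. It follows that $\psi$, $\log N$ and all the $f_l$ are Lipschitz on $B(z,r)$ with constant

$$\Lambda=K(1+|z|)(\Psi/r)^2\ge1/r.$$

Suppose (3.1) fails for an active $k$. On the ball of radius $\delta/(4\Lambda)$ about $z$ one then has $f_k-\min_lf_l\ge\delta/2$ and $mN\ge e^{-1/2}m(z)N(z)$.

A cell containing $z$ occupies at least a fixed fraction of this ball. Indeed, each cell is the sum of a cone and a polytope with nonempty interior, so $z$ lies in a translate of that polytope contained in the cell. This translate can be shrunk toward $z$ until it fits in the ball. Therefore

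$$\Gamma_D(\nu)\ge\kappa\Lambda^{-d}m(z)N(z),$$

and (3.2) follows on taking logarithms. ∎

LEMMA 3. *Let $A$ be compact, symmetric and star-shaped about the origin, and let its convex hull $D$ contain a neighborhood of the origin. Suppose there is a $\lambda_0<1$ such that, at each $z\in A$, some convex combination of the fits $P_kz$ of active models equals $\lambda z$ with $\lambda\le\lambda_0$. If $\inf_\nu\Gamma_D(\nu)=0$, there is a real analytic function $\psi$ on the interior of $D$ such that every model active at an interior point $z$ minimizes $f_k(z)=\ell_k(z,\nabla\psi(z))$.*

PROOF. Let $\Gamma_D(\nu)\le1$, and for $0<a\le1$ set

$$\Psi(a)=1+\max_{aD}\psi=1+\max_{aA}\psi.$$

Let $0<a<b\le1$ and $z\in aA\subset A$. For $r=\kappa(b-a)$ the ball $B(z,2r)$ lies in $bD$, where $|\psi|\le\Psi(b)$. Apply Lemma 2 with $\delta=1$.

If (3.1) holds, comparison with the full model gives $(z-P_kz)\cdot\nabla\psi(z)\le K$ for every active $k$. Averaging gives $z\cdot\nabla\psi(z)\le K/(1-\lambda_0)$, while $\psi(z)\le z\cdot\nabla\psi(z)$ by convexity. Otherwise (3.2) holds. Taking the maximum over $z\in aA$ yields

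$$\Psi(a)\le K+K\log\frac{\Psi(b)}{b-a}\le\tfrac12\Psi(b)+K'+K\log\frac1{b-a}.$$

Iterate this inequality along $a_j=1-2^{-j}(1-a)$. Since $\Psi(a_j)\le\Psi(1)<\infty$,

$$\Psi(a)\le\sum_{j\ge0}2^{-j}\Big(K'+K\log\frac{2^{j+1}}{1-a}\Big),$$

a finite bound which does not depend on $\nu$.

Now take $\nu_i$ with $\Gamma_D(\nu_i)\to0$. As $|m_i(z+\sqrt{-1}\,y)|\le m_i(z)$, Montel's theorem gives a subsequence of the $m_i$ converging locally uniformly, with derivatives, on the complex tube over the interior of $D$. The limit is positive at real points, because $|\psi_i|$ is locally uniformly bounded. Let $\psi$ be its logarithm. By Fatou's lemma, $f_{\hat k}=\min_lf_l$ almost everywhere in the interior of $D$. Continuity extends this to every active model at every interior point. ∎

For the next lemma let $D=\mathbb R^d$, write $\Gamma=\Gamma_D$, and redefine $\Psi(s)=1+\max_{|z|\le s}\psi(z)$. Call a vector $v$ *controlled* if there is a $K\ge1$ such that

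$$\psi(sv)\le\tfrac12\Psi(K)+K\{s^2+\log\Psi(Ks)\} \tag{3.3}$$

for all $s\ge K$ and all $\nu$ with $\Gamma(\nu)\le1$.

LEMMA 4. *The controlled vectors form a convex cone containing every conflict direction. If there is a conflict direction and every vector is controlled, then $\hat k$ is strictly dominated.*

PROOF. The right side of (3.3) increases with $K$. The controlled vectors are therefore closed under positive scaling and, since $\psi$ is convex, under convex combination.

Let $v$ be a conflict direction, with $z_0$ and $\mathcal A$ as in the definition. The range of the affine map

$$\theta\mapsto\big(\ell_k(z_0,\theta)-\ell_l(z_0,\theta)\big)_{k,l\in\mathcal A}$$

is closed and omits the origin. So there is a $\delta\in(0,1]$ such that, for every $\theta$, one of these differences exceeds $\delta$. The differences are unchanged when $z_0$ is replaced by $z_0+sv$, because $v$ belongs to all the models in $\mathcal A$. Thus (3.1) fails along the whole ray, and (3.2) holds there with $r=1$ and $\Psi=\Psi(|z|+2)$. Since

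$$\psi(sv)\le\tfrac12\psi(-z_0)+\tfrac12\psi(z_0+2sv),$$

$v$ is controlled.

Suppose every vector is controlled. Apply (3.3), with a common $K$, to the vertices of a polytope containing the unit ball. For $s\ge K$ one has $\Psi(K)\le\Psi(s)$, and hence

$$\Psi(s)\le2+2K\{s^2+\log\Psi(Ks)\}\le K's^2+\frac{\Psi(Ks)}{2K^2}.$$

For fixed $\nu$ the function $\Psi$ grows at most linearly, so iteration gives $\Psi(s)\le2K's^2$ for $s\ge K$. Thus $|\psi|$ is bounded on $B(z_0,2)$, uniformly over all $\nu$ with $\Gamma(\nu)\le1$. Inequality (3.2) at $z_0$ now bounds $\Gamma(\nu)$ away from zero, and Lemma 1 applies. ∎

Theorem 3 follows at once from Lemma 4.

## 4. Proof of inadmissibility in Theorem 1(i)

The costs in this section are arbitrary increasing costs. Consider first two unit regressors $u_1,u_2$ in the plane, with $\rho=u_1\cdot u_2\ne0$. After a change of sign, $0<\rho<1$. Write $u_2=\rho u_1+(1-\rho^2)^{1/2}v$ and set

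$$\gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2}>1,\qquad Q=\{z:|u_1\cdot z|\le t,\ |u_2\cdot z|\le t\}.$$

The rhombus $Q$ has vertices $\pm w,\pm w'$, where

$$w=tu_1+\frac t\gamma v=\frac{t(u_1+u_2)}{1+\rho},\qquad w'=tu_1-t\gamma v. \tag{4.1}$$

Note also that

$$|z|^2=\tau_{1|\emptyset}^2+\tau_{2|\{1\}}^2=\tau_{2|\emptyset}^2+\tau_{1|\{2\}}^2. \tag{4.2}$$

Forward selection and backward elimination are polyhedral. Each will be shown to be strictly dominated by a rule agreeing with it off a compact set $D$. By Lemma 1, it suffices to find a set $A$ satisfying the geometric hypotheses of Lemma 3 and to contradict the conclusion of that lemma.

*Forward selection.* Let $A$ be the union of $Q$ and the segment from $-\gamma w$ to $\gamma w$. On $Q$ the empty model is active, and its fit is $0$. At $z=\pm sw$ with $1<s<\gamma$, both first-step statistics equal $st>t$, and both second-step statistics equal $st/\gamma<t$. So $\{1\}$ and $\{2\}$ are both active there, and by closure also at $s=\gamma$. The average of their fits is $\frac12(1+\rho)z$. Hence $A$ satisfies the hypotheses.

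The hull $D$ has vertices $\pm\gamma w,\pm w'$. Its interior therefore contains the open side

$$I=\{tu_1+xv:-t\gamma<x<t/\gamma\}$$

of $Q$. The empty model is active throughout $I$. Just outside $I$ variable 1 enters first, and variable 2 follows exactly when $|x|>t$. Thus $\{1\}$ is active on the part of $I$ where $x>-t$, and $\{1,2\}$ is active on the part where $x<-t$.

The conclusion of Lemma 3 gives $f_\emptyset=f_{\{1\}}$ on the first part and $f_\emptyset=f_{\{1,2\}}$ on the second. By analyticity both identities hold throughout $I$. But at $z=tu_1$ the models $\{1\}$ and $\{1,2\}$ have the same fit, so

$$f_{\{1,2\}}-f_{\{1\}}=C_{\{1,2\}}-C_{\{1\}}>0$$

at that point. This is a contradiction.

*Backward elimination.* Let

$$A=\{z\in Q:\min(\tau_{2|\{1\}},\tau_{1|\{2\}})\le t\}.$$

The empty model is active throughout $A$, so the hypotheses hold with $\lambda=0$.

At $z^\circ=w'/\gamma$ both marginal statistics equal $t/\gamma<t$. By (4.1) and (4.2), both partial statistics equal $t$ there. Use

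$$\xi=\tau_{2|\{1\}}-t,\qquad\eta=\tau_{1|\{2\}}-t$$

as affine coordinates near $z^\circ$. In this neighborhood the rule selects $\{1,2\}$ on the quadrant $\xi,\eta>0$ and $\emptyset$ on the other three quadrants. The latter lie in $A$, so $z^\circ$ is interior to $D$.

Under the conclusion of Lemma 3, the analytic function $F=f_{\{1,2\}}-f_\emptyset$ is nonpositive on the first quadrant and nonnegative on the others. It is not identically zero on any open set, since at $z=0$ it equals $C_{\{1,2\}}-C_\emptyset>0$. Write $F=\eta^jG$ near $z^\circ$, where $j\ge0$, $G$ is analytic and $G(\xi,0)\ne0$ for small $\xi\ne0$. For $\xi>0$ the function $F$ changes sign across $\eta=0$, so $j$ is odd. For $\xi<0$ it does not, so $j$ is even. This is a contradiction.

*General designs.* If $q\ge1$, then $\Omega$ is not diagonal; say $\Omega_{12}\ne0$. Let $S=\{3,\dots,p\}$ and write $z=y+\zeta$ with $y\in V_S^\perp$ and $\zeta\in V_S$. By (2.1) and (2.2), the choice among the models $S\cup T$ is a planar problem with $\rho\ne0$ and increasing costs $C_{S\cup T}$. Let $D$ be the compact set found above for this problem.

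Set $\zeta_0=\sum_{j\ge3}\varepsilon^jx_j$, with $\varepsilon>0$ small. For $T=\{3,\dots,j-1\}$,

$$(I-P_T)\zeta_0=\varepsilon^j\{(I-P_T)x_j+O(\varepsilon)\}.$$

By linear independence, $j$ is the unique maximizer of $\tau_{i|T}$ at $z=\zeta_0$, and the maximum is positive. Also, in the fit of $\zeta_0$ by $\{3,\dots,j\}$ or by a superset of $S$, every included variable from $S$ has a nonzero coefficient.

Let $B$ be the unit ball in $V_S$ about $s\zeta_0$. For large $s$ the following statements hold for all $\zeta\in B$ and $y\in D$:

- forward selection and stepwise regression begin by entering $3,\dots,p$ in that order;
- none of the three rules deletes a member of $S$.

By (4.2), stepwise regression makes no deletion in the planar problem either, so there it coincides with forward selection. On this set of values of $(\zeta,y)$, each rule therefore selects the union of $S$ and the choice of the corresponding planar rule at $y$.

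Replace the planar rule by its improvement when $\zeta\in B$ and $y\in D$. Since $\zeta$ and $y$ are independent, the risk falls by $P_\theta(\zeta\in B)$ times the planar improvement. This is positive for every $\theta$. ∎

## 5. Proof of inadmissibility in Theorem 1(ii), and proof of Theorem 2

Let $Q=\{r:|x_j\cdot r|\le t\text{ for all }j\}$. By the Kuhn–Tucker conditions, the lasso residual is the projection of $z$ onto $Q$ (see Tibshirani and Taylor (2012)). For linearly independent columns the rule is polyhedral. It has one cell for each set $S$ and choice of signs $\epsilon_j$, $j\in S$, namely

$$\Big\{r+\sum_{j\in S}b_j\epsilon_jx_j:\ r\in Q,\ \ x_j\cdot r=\epsilon_jt\ \text{ and }\ b_j\ge0\ \text{ for }j\in S\Big\}. \tag{5.1}$$

Consequently, if $z_0$ is a vertex of $Q$ with $x_j\cdot z_0=\epsilon t$, then every model containing $j$ is active along the ray $z_0+s\epsilon x_j$.

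Consider four models $S\cup T$, $T\subset\{1,2\}$, as in (2.1), with $\rho\ne0$. Put

$$a=u_1\cdot z_0,\qquad b=u_2\cdot z_0,\qquad c_T=C_{S\cup T}-C_S.$$

With $\eta=2\theta-z_0$ one has $\ell_k(z_0,\theta)=C_k-\eta\cdot P_kz_0$. Equality of the four losses would require

$$a\,u_1\cdot\eta=c_1,\qquad b\,u_2\cdot\eta=c_2,\qquad y\cdot\eta=c_{12},$$

where $y=\{(a-\rho b)u_1+(b-\rho a)u_2\}/(1-\rho^2)$. As $c_1,c_2>0$, this forces $ab\ne0$ and

$$(1-\rho^2)c_{12}=c_1+c_2-\rho\Big(c_1\frac ba+c_2\frac ab\Big). \tag{5.2}$$

For proportional costs (5.2) reads $a/b+b/a=2\rho$. This is impossible at any point $z_0$, because $|\rho|<1$.

For general increasing costs, suppose $\Omega_{12}\ne0$ and take $S=\{3,\dots,p\}$. Consider the four vertices of $Q$ having prescribed signs on $S$. They give the four pairs $(a_\pm,b_\pm)$, where $a_+\ne a_-$ and $b_+\ne b_-$. Suppose (5.2) held at all four. Comparing $a_+$ with $a_-$ gives $c_1b_\pm^2=c_2a_+a_-$, whence $b_+=-b_-$. Comparing $b_+$ with $b_-$ then gives $c_2a_\pm^2=c_1b_+b_-<0$, which is absurd. So at one of these vertices no $\theta$ equalizes the losses.

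Call $\{i,i'\}$, $i\neq i'$, an *edge* if $\Omega_{ii'}\ne0$. It has been shown that $x_j$ and $-x_j$ are conflict directions whenever some edge omits $j$.

Now let $q\ge2$. The graphs of nonzero off-diagonal entries of $X^{\mathsf T}X$ and of $\Omega$ have the same connected components. Hence there are at least two edges, and at most one index belongs to all of them. If no index does, Theorem 3 applies.

Otherwise let 1 be that index and let $\{1,2\}$ be an edge. By Lemma 4, every vector in the hyperplane $V_{\{2,\dots,p\}}$ is controlled. Set

$$y=\pm\Big(-\frac{\Omega_{12}}{\Omega_{22}}x_1+x_2+\dots+x_p\Big).$$

Let $P$ be the projection onto the model omitting only variable 2, and put $y'=2y-Py$. If $n_1,\dots,n_p$ is the basis dual to $x_1,\dots,x_p$, then $n_i\cdot n_j=\Omega_{ij}$ and

$$y'=y+(n_2\cdot y)\,n_2/\Omega_{22}.$$

Thus $n_1\cdot y'=0$, so $y'$ is controlled.

All coefficients of $y$ are nonzero, so the full model is active at $z=sy$ for large $s$. Apply Lemma 2 at this point with $\delta=r=1$. If (3.2) holds, it bounds $\psi(sy)$ as required in (3.3). If (3.1) holds, comparison with the model omitting variable 2 gives $(z-Pz)\cdot\nabla\psi(z)\ge-\frac12$. Convexity then gives

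$$\psi(sy)\le\psi(sy')+\tfrac12.$$

So both choices of $y$ are controlled. They lie on opposite sides of $V_{\{2,\dots,p\}}$, and hence every vector is controlled. Lemma 4 completes the proof of inadmissibility in Theorem 1(ii). ∎

PROOF OF THEOREM 2. (i) For almost every design the following hold:

- any $n$ columns are linearly independent;
- at most $n$ of the constraints defining $Q$ are tight at any point;
- for any three columns, the projections of two of them onto the orthogonal complement of the third are not orthogonal.

The lasso solution is then unique, and its cells are the nonempty sets (5.1). Fix $j$ and a sign $\epsilon$. The face of $Q$ on which $x_j\cdot r=\epsilon t$ contains $\epsilon tx_j$, so it has a vertex $z_0$. Since $n\ge3$, the constraints of two further variables, say 1 and 2, are tight at $z_0$. The four models $\{j\}\cup T$, $T\subset\{1,2\}$, are active along $z_0+s\epsilon x_j$, and (5.2) is impossible. So every $\pm x_j$ is a conflict direction, and Theorem 3 applies.

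(ii) This rule retains $j$ when $|n_j\cdot z|>t|n_j|$, and it is polyhedral. Let $z_0$ be a vertex of $\{z:|n_i\cdot z|\le t|n_i|\text{ for all }i\}$ at which $n_j\cdot z_0$ has sign $\epsilon$. Every model containing $j$ is active along $z_0+s\epsilon x_j$. Also, the full model is active at $sy$ for large $s$ whenever all coefficients of $y$ are nonzero. For proportional costs, these are the only properties of the lasso used in the argument for $q\ge2$. ∎

## 6. Proof of admissibility in Theorem 1

Let the costs be proportional, and suppose $R(\theta,\phi)\le R(\theta,\hat k)$ for all $\theta$. It will be shown that $\phi$ agrees with $\hat k$ almost everywhere.

Under the prior $N(2\xi,I)$ the posterior mean is $z/2+\xi$, and the marginal density is proportional to $e^{\xi\cdot z-|z|^2/4}$. Also $\ell_k(z,z/2+\xi)=C_k-2\xi\cdot P_kz$. (For $\xi=0$ and equal costs all models tie, which gives the theorem of Kempthorne (1984).) Define

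$$J_lh(z)=2(P_{\hat k(z)}z-P_lz)\cdot\nabla h(z)+(C_l-C_{\hat k(z)})h(z).$$

Integrating the risk inequality against these priors gives

$$\int\sum_l\phi_l(z)\,J_lh(z)\,e^{-|z|^2/4}\,dz\le0 \tag{6.1}$$

for every finite nonnegative combination $h$ of exponentials $e^{\xi\cdot z}$.

For a function $g$ of one variable set $Wg(x)=2xg'(x)-cg(x)$.

LEMMA 5. *Let $\alpha,\alpha'>0$. There is a $b_0>0$ such that the cone $\mathcal G$ of nonnegative combinations of $1$, $e^{b_0x}$ and $e^{-b_0x}$ has the following properties.*

(a) *Every $\chi\in\mathbb R^2$ equals $(Wg^\circ(-\alpha),Wg^\circ(\alpha'))$ for some $g^\circ\in\mathcal G$ with $g^\circ(0)\le K|\chi|$.*

(b) *There is a $g\in\mathcal G$ with $g\ge1$ such that $Wg$ is negative on $(-\alpha,\alpha')$, positive off $[-\alpha,\alpha']$, and*

$$|Wg(x)|/g(x)\ge\kappa\min(1,|x+\alpha|,|x-\alpha'|).$$

PROOF. The map in (a) sends $1$ to $(-c,-c)$. As $b_0\to\infty$, the directions of the images of $e^{b_0x}$ and $e^{-b_0x}$ tend to $(0,1)$ and $(1,0)$. For large $b_0$ the origin is therefore interior to the triangle formed by the three images. This proves (a).

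It also gives a $g$ with three positive coefficients such that $Wg$ vanishes at $-\alpha$ and $\alpha'$. Rescale it so that $g\ge1$. For $x\ne0$,

$$\frac{Wg}{g}=2x\Big(\frac{g'}g-\frac c{2x}\Big).$$

Since $g$ is log convex, the last factor has positive derivative on each half-line. Together with $Wg(0)=-cg(0)$, this gives (b). ∎

*The case $q=0$.* All the rules retain $j$ exactly when $|z_j|>t$, where $z_j=x_j\cdot z$. Take $\alpha=\alpha'=t$ and $h(z)=\prod_jg(z_j)$. Then $J_lh/h$ is the sum of $|Wg(z_j)|/g(z_j)$ over the indices on which $l$ and $\hat k(z)$ differ. This is positive almost everywhere for $l\ne\hat k(z)$, so (6.1) gives the result.

*The lasso with $q=1$.* Write $z=(y,\zeta)$, where $y$ lies in the plane of the correlated pair. Take $h=h_1(y)h_2(\zeta)$, with $h_2$ the product just used. Then

$$J_lh=h_2\,J_{l'}h_1+h_1\,J_{l''}h_2,$$

where $l'$ and $l''$ are the two parts of $l$. The second term is nonnegative. Hence the planar part of $\phi$, averaged over $\zeta$ with weight $h_2e^{-|\zeta|^2/4}$, satisfies the planar version of (6.1). If that inequality forces agreement with the planar lasso, the first term contributes zero to (6.1), and the second then forces agreement in the remaining variables. It therefore suffices to treat $p=2$, using only (6.1).

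Use the notation of (4.1). Let $U=\{\pm u_1,\pm u_2\}$ and $\|z\|=\max_{u\in U}u\cdot z$. Set $\alpha=t\gamma$ and $\alpha'=t/\gamma$, and take $g$ from Lemma 5. For $u\in U$ choose a unit vector $v_u\perp u$ so that the corresponding side of $Q$ is $\{tu+xv_u:-\alpha\le x\le\alpha'\}$. By (5.1), the lasso selects $\emptyset$ on $Q$. It selects the single variable corresponding to $u$ on the half-strip

$$H_u=\{su+xv_u:s>t,\ -\alpha\le x\le\alpha'\},$$

and it selects the full model elsewhere. With $x=v_u\cdot z$ and $M>0$, set

$$h_u(z)=e^{Mu\cdot z}g(x),\qquad W_uh=2x\,\partial_{v_u}h-ch,\qquad\omega_u(z)=\min(1,|x+\alpha|,|x-\alpha'|).$$

Let $\omega=\min_u\omega_u$, which is positive almost everywhere, and let $\Delta(z)=1-\phi_{\hat k(z)}(z)$. Fix $\lambda\in(\rho,1)$. Constants below do not depend on $M$.

Suppose that $u\cdot z>t$, that $u\cdot z\ge\lambda\|z\|$, and that $z$ lies in no half-strip other than possibly $H_u$. Then for all large $M$, uniformly in such $z$,

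$$J_lh_u(z)\ge\kappa\,\omega_u(z)\,e^{Mu\cdot z},\qquad l\ne\hat k(z), \tag{6.2}$$

and the factor $\omega_u$ may be omitted if $u\notin V_l$. Indeed, if $u\in V_l$, then $J_l=\pm W_u$, and Lemma 5(b) gives both the sign and the bound. If $u\notin V_l$, then $u\cdot(P_{\hat k}z-P_lz)\ge(\lambda-\rho)\|z\|$. Since $|g'/g|\le b_0$, in this case

$$J_lh_u/h_u\ge\{2M(\lambda-\rho)-K\}\|z\|\ge1.$$

The rest of the proof has three steps.

*Step 1: correction along the edges.* The function $W_uh_u$ vanishes on the two unbounded edges of $H_u$, but $W_uh_{u'}$ need not. The resulting errors will be cancelled successively.

A *piece of type* $(u,a)$ is a function $e^{au\cdot z}g^\circ(v_u\cdot z)$ with $g^\circ\in\mathcal G$. Its *weight* is its value at the origin. Set $a_0=\max\{1,b_0/(\lambda-\rho)\}$ and let $M>a_0$. The four functions $h_u$ form generation zero.

A piece of type $(u,a)$ with $a>a_0$ is a sum of three terms, each a nonnegative multiple of some $e^{\xi\cdot z}$ with $\xi=au+bv_u$ and $|b|\le b_0$. For $u'\ne u$ put $a'=\xi\cdot u'$, so that

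$$a'\le\rho a+b_0\le\lambda a.$$

On each unbounded edge of $H_{u'}$, the function $W_{u'}e^{\xi\cdot z}$ equals $e^{a'u'\cdot z}$ times a constant of absolute value at most $e^{Ka}$. For each term and each $u'\ne u$ with $a'>a_0$, use Lemma 5(a) to put into the next generation a piece of type $(u',a')$ which cancels the contribution of that term on both edges. The pieces so added have total weight at most $e^{Ka}$ times the weight of their parent.

In generation $j$ one has $a_0<a\le\lambda^jM$. The construction therefore stops after $O(\log M)$ generations. Since $\sum_j\lambda^j<\infty$, the total weight of all pieces is at most $e^{KM}$.

Let $h$ be the sum of all the pieces. It is a nonnegative combination of exponentials. On the edges of $H_u$ the only uncancelled terms have $\xi\cdot u\le a_0$. Hence

$$|W_uh(z)|\le e^{KM+a_0\|z\|}\quad\text{on the unbounded edges of }H_u. \tag{6.3}$$

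*Step 2: $\Delta$ has compact support.* Call $u'\in U$ *leading* at $z$ if $u'\cdot z\ge\lambda\|z\|$. Choose $r_0>t/\lambda$ so large that, if $\|z\|\ge r_0$ and $z$ is within distance 1 of $H_{u'}$, then $u'$ is the only leading vector. This is possible because $\lambda>\rho$. For $\|z\|\ge r_0$, inequality (6.2) then applies to every leading vector.

Fix such a $z$, and let $u\cdot z=\|z\|$. Let $\tilde h$ be $h$ minus the sum of those $h_{u'}$ for which $u'$ is leading at $z$. On $B(z,1)$, the function $\tilde h$ and its first two derivatives are bounded by

$$\exp\{KM+(\lambda M+K)\|z\|\},$$

where $K$ does not depend on $r_0$. Enlarge $r_0$ so that $(1-\lambda)r_0\ge2K$. For all large $M$, both $|J_l\tilde h(z)|$ and the supremum of $|\nabla W_u\tilde h|$ over $B(z,1)$ are then at most $\frac12\kappa e^{M\|z\|}$, with $\kappa$ as in (6.2).

It follows that

$$J_lh(z)\ge\tfrac12\kappa\,\omega(z)e^{M\|z\|}-e^{KM+a_0\|z\|},\qquad l\ne\hat k(z). \tag{6.4}$$

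This is immediate from (6.2) if $\omega_u(z)=1$ or $u\notin V_l$. In the remaining case $z$ is at distance $\omega_u(z)<1$ from an edge of $H_u$, so $u$ is the only leading vector. Moreover $J_l=\pm W_u$, and $W_u\tilde h=W_uh$ on that edge. By (6.3) and the mean value theorem,

$$|J_l\tilde h(z)|\le e^{KM+a_0\|z\|}+\tfrac12\kappa\,\omega_u(z)e^{M\|z\|},$$

and (6.4) again follows from (6.2).

For $\|z\|\le r_0$ one has $|J_lh|\le e^{K'M}$. Substitution in (6.1) therefore gives

$$\int_{\|z\|\ge r_0}\Delta(z)\,\omega(z)\,e^{M\|z\|-|z|^2/4}\,dz\le e^{K'M}$$

for some $K'$ and all large $M$. Hence $\Delta=0$ almost everywhere on $\{\|z\|>\max(r_0,K')\}$.

*Step 3: the support is empty.* This step adapts the supporting hyperplane argument of Birnbaum (1955) and Stein (1956). Let $E$ be the support of the measure $\Delta(z)\,dz$, now known to be compact, and suppose $E\not\subset Q$.

Let $z^\circ\in E$ be at maximal distance $\delta>0$ from $Q$. Write $z^\circ=r^\circ+\delta\mathbf n$, where $r^\circ$ is its projection onto $Q$. Then $\mathbf n\cdot z\le\mathbf n\cdot z^\circ$ on $E$. Equality is possible only on $F+\delta\mathbf n$, where $F$ is the face of $Q$ exposed by $\mathbf n$.

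If $\mathbf n=u\in U$, take $h=h_u$. The hypotheses of (6.2) hold in a neighborhood of $F+\delta\mathbf n$.

Otherwise $F=\{r^\circ\}$ is a vertex, and $\mathbf n=au+bu'$, where $a,b>0$ and $u,u'$ are the normals of the adjacent sides. The point $z^\circ$ is interior to a cell of the full model. One has $\mathbf n\cdot z^\circ>0$. If $P$ projects onto the line through $u$, then

$$\mathbf n\cdot(z^\circ-Pz^\circ)=\delta|\mathbf n-P\mathbf n|^2+bt(1-u\cdot u')>0,$$

and similarly for $u'$. In this case take $h=e^{M\mathbf n\cdot z}$.

In both cases there is an open neighborhood $O$ of $F+\delta\mathbf n$ on which, for large $M$,

$$J_lh\ge\kappa\,\omega\,e^{M\mathbf n\cdot z},\qquad l\ne\hat k(z).$$

On the compact set $E\setminus O$ one has $\mathbf n\cdot z\le\mathbf n\cdot z^\circ-2\eta$ for some $\eta>0$. Its contribution to (6.1) is thus at most $KMe^{M(\mathbf n\cdot z^\circ-2\eta)}$ in absolute value. Since $z^\circ\in E$, the contribution of $O$ is at least a positive constant times $e^{M(\mathbf n\cdot z^\circ-\eta)}$. For large $M$ this contradicts (6.1).

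Therefore $E\subset Q$. Finally take $h=1$. On $Q$ one has $J_lh=C_l>0$ for $l\ne\emptyset$, so (6.1) gives $\Delta=0$ almost everywhere. Theorem 1 is now proved in full. ∎
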